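# Throughput of a Long Series of Channels Subject to Blocking: The Critical Capacity N = 4

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multistage filters and roads with successive bottlenecks convey particles through many constrictions, any of which may clog. To find how strongly such a system should be fed, we connect in series $L$ copies of the circular Markov channel of Page, Resing, Viot and Talbot. The feed is Poisson with constant intensity $\lambda$, and particles advance at rate $\mu$. A channel containing $N$ particles is blocked and is flushed into the next one at rate $\mu^*$. Rejected particles are lost. For fixed $N\ge2$ and $r=\mu^*/\mu<1$ we obtain the maximum steady state throughput as $L\to\infty$, including its prefactor.

As $\lambda$ increases, the throughput of a long chain passes through a peak, collapses to $L^{-1+o(1)}$, and recovers to a plateau $N\mu^*/\sqrt{\pi L}$. We give the scaling functions of the peak and of the recovery. For $N=2,3$ the plateau is asymptotically optimal. For $N\ge5$ a weak feed is optimal, and it beats saturation by a factor of order $L^{1/2-2/N}$. At $N=4$ the behavior is reentrant: the weak feed wins if $r^3(1-r)<3\pi^3/[256\,e\,\Gamma(5/8)^2\Gamma(7/8)^2]$, and the plateau wins if the inequality is reversed.

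**Keywords:** exact results; non-equilibrium processes; loss networks

## 1. Introduction

Clogging occurs when too many particles try to use a narrow passage at once. A simple description assigns the passage a carrying capacity and declares it blocked when it holds $N$ particles. Models of this kind have been studied with permanent blockage [1, 2] and with blockages of finite duration [3].

Page, Resing, Viot and Talbot [4] introduced a Markovian version in which a blockage ends with the simultaneous ejection of all $N$ particles. They calculated the steady state throughput and found that it can be largest at a finite feed intensity. For $N=2$ this happens when the deblocking rate is less than a quarter of the transit rate. Later work treated bundles of parallel channels [5, 6].

Passages are also commonly arranged one after another. The ejection rule of [4] then has a consequence that cannot be seen in one channel or in a bundle: the $N$ ejected particles are exactly enough to block the next channel. A blockage therefore travels down the whole chain as a slow plug, and the faster particles that catch up with it no longer contribute to the output. Should one feed a long chain gently, so that plugs are rare, or saturate it and let the plugs do the transport? To our knowledge this question has not been considered.

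The closest results come from queueing theory. Momčilović and Squillante [7] determined the maximum throughput of a line of bufferless exponential servers with loss, a system related to coalescing random walks [8]. It describes our chain at infinite feed intensity, when only plugs are present. It does not contain the creation of plugs or their action on a faster species, which decide the optimum.

Here we answer the question for long chains, with fixed $N\ge2$ and a fixed deblocking rate smaller than the transit rate. We show that (i) saturation is asymptotically optimal for $N\le3$; (ii) it is suboptimal by a power of the length for $N\ge5$; and (iii) for $N=4$ the best strategy changes twice as the deblocking rate increases. The derivation adapts the causal region and phantom nucleus arguments of Kolmogorov and Avrami [9, 10]. We also compare the chain with its counterpart with constant transit and blockage times.

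## 2. Circular Markov Channels in Series

The channels are numbered $1,\dots,L$, and the first receives a Poisson stream of intensity $\lambda$. A channel with fewer than $N$ particles is open, and each of its particles leaves at rate $\mu$. A channel with $N$ particles is blocked, and it releases all of them at rate $\mu^*<\mu$. Whatever leaves channel $k$ is immediately offered to channel $k+1$, which accepts particles until it contains $N$. The others are lost. For $L=1$ this is the model of [4].

We take $\mu=1$ and write
$$r=\mu^*/\mu\in(0,1),\qquad \delta=1/r-1 .$$
Throughout, $N\ge2$ and $r$ are fixed. Constants $C$ do not depend on $\lambda$ or on the length, and $\sim$ means that the ratio tends to one.

We say that a blocked channel holds a *plug*. A plug advances at rate $r$, and it merges with the next plug if it reaches it. A particle is *free* until it is rejected or finds itself in a blocked channel. A new plug is *nucleated* when $N$ free particles come together. The steady state throughput is
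$$j_L(\lambda)=F_L(\lambda)+Nr\,b_L(\lambda),\tag{1}$$
where $F_L$ is the flux of free particles leaving channel $L$ and $b_L$ is the probability that this channel is blocked.

**Characteristic Intensity.** Suppose that $i$ independent walkers start in the same channel and advance at unit rate. The probability that they are all together $m$ channels further on is
$$h^{(i)}_m=\frac{(im)!}{(m!)^i\,i^{im}}\sim\frac{\sqrt i}{(2\pi m)^{(i-1)/2}} .$$
We set $c_m=h_m^{(2)}=\binom{2m}{m}4^{-m}$.

Let $q_m$ be the probability that $N$ such walkers are not reunited in any of the next $m$ channels. Decomposing according to the last reunion gives $\sum_{k=0}^m h^{(N)}_kq_{m-k}=1$. Since $q_m$ is monotone, the Tauberian theorem for power series [11, XIII.5] gives
$$q_m\sim\begin{cases}(\pi m)^{-1/2},&N=2,\\ 2\pi/(\sqrt3\ln m),&N=3,\\ 1/G_N,&N\ge4,\end{cases}\qquad G_N=\sum_{m\ge0}h_m^{(N)} .\tag{2}$$
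Put $\beta=3/2$ for $N=2$ and $\beta=2$ for $N\ge3$. For $n\ge2$ we define the intensity $\lambda_n$ by
$$\lambda_n^{-N}=\frac{\delta}{(N-1)!}\sum_{k=1}^n(n-k)\,q_{k-1}\sim\frac{\delta\,n^2q_n}{\beta(\beta-1)(N-1)!}.\tag{3}$$
The sequence $\lambda_n$ decreases and is regularly varying with index $-\beta/N$.

We now state the results for the two terms of Eq. (1). Equations (4)–(9) are proved in Section 3.

**Free Flux.** If $L\to\infty$ and $\lambda/\lambda_L\to z\in[0,\infty)$, then
$$F_L(\lambda)/\lambda\to e^{-z^N}.\tag{4}$$
For all sufficiently large $L$ and all $\lambda$,
$$F_L(\lambda)\le \lambda\,2^{\,1-\lambda/\lambda_L}+CL^{-2}.\tag{5}$$

**Plug Flux.** The blocking probability satisfies
$$b_L(\lambda)\le \frac CL\left(\frac{\lambda}{\lambda_L}\right)^N,\qquad \sup_\lambda b_L(\lambda)\le\frac{1+o(1)}{\sqrt{\pi L}} .\tag{6}$$
At saturation, for every $L$,
$$j_L(\infty)=Nr\,c_{L-1},\tag{7}$$
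which behaves as $Nr/\sqrt{\pi L}$. Up to the factor $N$, this is the loss network throughput studied in [7].

Above the scale $\lambda_L$, the relevant length is the penetration depth $\ell=\min\{n\ge2:\lambda_n\le\lambda\}$. If $L\to\infty$ and $\lambda/\lambda_L\to\infty$ in any manner, then
$$b_L(\lambda)\sim\frac{\Phi(a)}{\sqrt{\pi L}},\qquad a=\frac{(1-r)\,\ell}{2\sqrt L},\tag{8}$$
where
$$\Phi(a)=\int_0^\infty e^{-a^2v^2}f(v)\,dv,\qquad f(v)=\beta(\beta-1)\int_0^\infty x^{\beta-2}e^{-(x+v)^\beta}dx .\tag{9}$$
Here $f$ is a probability density. For $N\ge3$ the function $\Phi$ is a Gaussian integral over a wedge, and
$$\Phi(a)=\frac{\arctan a}{a}.$$

**Shape of the Throughput Curve.** For $\lambda=O(\lambda_L)$, Eqs. (4) and (6) give
$$j_L\sim\lambda \exp[-(\lambda/\lambda_L)^N].$$
There is thus a peak of height asymptotic to $(eN)^{-1/N}\lambda_L$.

For $\lambda\ge\lambda_L\ln^2L$, Eq. (5) gives $F_L=O(L^{-2})$, so that
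$$j_L\sim \frac{Nr\,\Phi(a)}{\sqrt{\pi L}}.$$
At the lower end of this range $j_L=L^{-1+o(1)}$, far below the peak. Once $\ell\ll\sqrt L$, and in particular at every fixed $\lambda>0$, the throughput has recovered to the plateau $Nr/\sqrt{\pi L}$.

In the window $1\ll\lambda/\lambda_L<\ln^2L$ we have only the upper bound (5) on the free flux. This is enough to locate the optimum.

**Maximum Throughput.** Our main result is that, as $L\to\infty$,
$$\boxed{\;j_L^{\max}:=\sup_{\lambda>0}j_L(\lambda)\sim\max\left\{\frac{\lambda_L}{(eN)^{1/N}},\ \frac{Nr}{\sqrt{\pi L}}\right\}.\;}\tag{10}$$

To prove it, note that Eqs. (4) and (5) together give
$$F_L=\lambda e^{-(\lambda/\lambda_L)^N}+o(\lambda_L)$$
uniformly in $\lambda$. For $\lambda\le\lambda_L\ln^2L$, the first bound in Eq. (6) shows that the plugs contribute $O(L^{-1}\ln^{2N}L)=o(\lambda_L)$. The supremum over this range is therefore asymptotic to $\lambda_L\max_z ze^{-z^N}$, which is the first entry in Eq. (10). For larger $\lambda$ the free flux is $O(L^{-2})$, and Eqs. (6) and (7) give the second entry.

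Suppose that the ratio of the first entry to the second has a limit larger than one, possibly infinite. Since $j_L$ is continuous, the supremum is then attained in the first range for large $L$. As $ze^{-z^N}$ has a unique maximum, every maximizing intensity satisfies
$$\lambda_{\max}\sim N^{-1/N}\lambda_L,\qquad j_L^{\max}/\lambda_{\max}\to e^{-1/N}.\tag{11}$$

### 2.1. N = 2 and N = 3

By Eqs. (2) and (3), the heights of the peak are asymptotic to
$$\left(\frac{3\sqrt\pi}{8e\delta}\right)^{1/2}L^{-3/4}\qquad\text{and}\qquad\left(\frac{2\ln L}{\sqrt3\,\pi e\delta}\right)^{1/3}L^{-2/3},$$
respectively. Both are $o(L^{-1/2})$. Hence $j_L^{\max}\sim Nr/\sqrt{\pi L}$, and every fixed positive intensity is asymptotically optimal.

A single channel with $N=2$ has a maximum only if $r<1/4$, and that maximum is global [4]. A long chain has a low intensity peak for every $r<1$, but this peak is not the global maximum.

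### 2.2. N = 4

The peak and the plateau are now of the same order, and their ratio involves
$$G_4={}_3F_2\!\left(\tfrac14,\tfrac12,\tfrac34;1,1;1\right)={}_2F_1\!\left(\tfrac18,\tfrac38;1;1\right)^2=\frac{\pi}{\Gamma(5/8)^2\,\Gamma(7/8)^2}\approx1.2858 .$$
Here we used Clausen's identity and Gauss's summation formula [12]. Equation (10) becomes
$$\sqrt L\,j_L^{\max}\to\max\left\{\left(\frac{3G_4\,r}{e(1-r)}\right)^{1/4},\ \frac{4r}{\sqrt\pi}\right\}.\tag{12}$$
The first entry is the larger one exactly when
$$r^3(1-r)<\frac{3\pi^2G_4}{256\,e}\approx0.05471 .\tag{13}$$

The left side vanishes at $r=0$ and $r=1$ and has a single maximum, $27/256\approx0.105$. Equality therefore holds at two points,
$$r_-\approx0.469,\qquad r_+\approx0.933 .$$
The weak feed of Eq. (11) is optimal for $r<r_-$, where plugs carry little flux. Saturation is asymptotically optimal for $r_-\le r\le r_+$. For $r_+<r<1$ the weak feed wins again, because the plugs are nearly as fast as the free particles and intercept few of them.

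### 2.3. N ≥ 5

The peak dominates for every $r<1$, and Eq. (11) gives
$$\lambda_{\max}\sim\left(\frac{2(N-1)!\,G_N\,r}{N(1-r)L^2}\right)^{1/N},\qquad j_L^{\max}\sim e^{-1/N}\lambda_{\max}.\tag{14}$$
The gain over saturation, or over any fixed intensity, grows as $L^{1/2-2/N}$. At the optimum, the limiting fraction of the feed that is delivered is $e^{-1/N}$, whatever the rates.

### 2.4. Comparison with Constant Transit and Blockage Times

For one channel with $N=2$, the steady state of the Markov model can be mapped to that of the model with constant transit time $\tau$ and blockage time $\tau_b$ [4]. In series the two behave very differently.

With constant times, free particles keep their spacing, so no plug is nucleated beyond channel 1. Successive plugs leave that channel more than $\tau_b$ apart and spend exactly $\tau_b$ in each later one, so they never merge. If $\langle t\rangle$ is the mean time for an empty first channel to block, then
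$$j_L\ge \frac{N}{\langle t\rangle+\tau_b}\qquad\text{for all }L.$$
By Eq. (10), no Markov chain of channels with fixed rates $\mu^*<\mu$ can reproduce this throughput at large $L$.

## 3. Nucleation of Plugs and Screening of Free Particles

### 3.1. Trajectories and Plug Paths

No channel acts on those upstream, so we may take the chain to be infinite. We give each particle a *trajectory* $T_0<T_1<\cdots$, where $T_0$ is its arrival time and the increments are independent unit exponentials. The trajectory is in channel $k$ during $[T_{k-1},T_k)$, and it is defined whatever the fate of the particle. The trajectories form a Poisson process $\Pi$ with intensity measure $\lambda\omega$, where under $\omega$ the time $T_0$ has Lebesgue measure on $\mathbb R$.

Each channel also has an independent Poisson clock of rate $r$, whose rings release any plug that it holds. Free particles follow their trajectories. A channel is empty after any ring at which it contains no trajectory, and such rings occur arbitrarily far in the past. These data therefore determine the stationary process, one channel after another.

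The *plug path* from a point $(k,t)$ waits in each channel until the next ring of its clock and then advances. Plug paths cannot cross. The rules imply three facts:

- A particle is free until its trajectory first visits a blocked point.
- The plug path from a blocked point consists of blocked points.
- Every blocked point lies on the plug path from a nucleation.

A *meeting* of a set of trajectories is a maximal time interval during which they are all in the same channel. For a set of $N$ trajectories, we call the starting point $(k,t)$ of its first meeting an *encounter*. Since $N$ particles cannot meet and all remain free, every nucleation is an encounter. Conversely, an encounter is a nucleation if and only if none of its trajectories has visited a blocked point earlier.

Under $\omega$, the trajectories present in channel $k$ at a given time have measure one, and trajectories enter it at unit rate. Given either event, the trajectory performs independent unit rate walks forward and backward in time. Meetings of $N$ trajectories therefore begin in channel $k$ at rate $\lambda^N/(N-1)!$. Following the walkers backward, we find
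$$\text{rate of encounters in channel }k=\frac{\lambda^Nq_{k-1}}{(N-1)!}.\tag{15}$$

We will use the Mecke formula [13, Theorem 4.4]. For a nonnegative function $H$,
$$\mathbb E\sum_{\Gamma\subset\Pi,\ |\Gamma|=i}H(\Gamma,\Pi)=\frac{\lambda^i}{i!}\int \mathbb E\,H(\Gamma,\Pi\cup\Gamma)\,\omega^i(d\Gamma).\tag{16}$$

### 3.2. Screening

For a large integer $n$, we give the point $(k,t)$ the coordinates
$$u=\frac{t-k}{\delta n},\qquad v=\frac{t-k/r}{\delta n},\qquad x=u-v=\frac kn .$$
A region of the half-plane $x\ge0$ is *bounded* if it is bounded in these coordinates, uniformly in $n$. A quantity is *negligible* if it decays faster than every power of $n$.

Let $\epsilon=n^{-2/5}$. We use the following terminology.

- A trajectory is *regular* if $u$ varies by at most $\epsilon$ along its part in the channels $k\le n\ln n$.
- An encounter is *regular* if its $N$ trajectories are.
- The clocks are *regular* if $v$ varies by at most $\epsilon$, in the same channels, along every plug path started at a time $|t|\le n^2$.

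Section 5.1 shows that a trajectory with a given arrival time, or the set of clocks, is irregular with negligible probability. For regular clocks and large $n$, the bound on $v$ applies to every plug path that visits a given bounded region. For $\lambda\le1$, the mean numbers of irregular trajectories and irregular encounters in such a region are negligible.

For a triangle $D=\{u\le u_0,\ v\ge v_0\}$ in the half-plane, we call $u_0-v_0$ its size and write $D^s=\{u\le u_0+s,\ v\ge v_0-s\}$. We denote by $D(p)$ the triangle whose apex $(u_0,v_0)$ is the point $p$.

**Screening Rules.** Suppose that the clocks are regular and $n$ is large. Let $D$ and $p$ lie in a bounded region, and let $\gamma$ be a regular trajectory through $p$.

- **(S1)** If $D$ contains a regular encounter, then $D^\epsilon$ contains a blocked point.
- **(S2)** If $D^{-3\epsilon}(p)$ contains a regular encounter, then $\gamma$ visits a blocked point strictly before $p$.
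- **(S3)** If $\gamma$ visits a blocked point at or before $p$, then $D^{2\epsilon}(p)$ contains a nucleation that occurs no later than this visit.

To prove these rules, observe that $x$ does not increase when a path is followed backward. A regular trajectory through a point of $D$ has $u\le u_0+\epsilon$ throughout its past, and also $v=u-x\ge v_0-\epsilon$. Its past thus lies in $D^\epsilon$. The same holds for a plug path, using $u=v+x$. Applying this observation first to $\gamma$, and then to the plug that it visits, gives (S3).

At least one trajectory of an encounter visits a blocked point at or before the encounter. By the observation, that point lies in $D^\epsilon$. This proves (S1), whether or not the encounter is itself a nucleation.

For (S2), write $p=(k,t)$. By (S1) there is a blocked point $(k',t')\in D^{-2\epsilon}(p)$, and it has $k'<k$ and $t'<t$. Comparing values of $u$ shows that $\gamma$ reaches channel $k'$ after time $t'$. Comparing values of $v$ shows that the plug path from $(k',t')$ reaches channel $k$ after time $t$. The plug is therefore ahead of $\gamma$ at time $t'$ and behind it at time $t$. Both advance by unit steps, so they share a channel in between.

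The rules are deterministic. They remain valid when finitely many trajectories are added to $\Pi$.

**Distribution of the Encounters.** Let $n\to\infty$ and $\lambda/\lambda_n\to z<\infty$. Section 5.2 shows that the encounters converge in distribution, on bounded regions, to a Poisson process with intensity
$$z^N\beta(\beta-1)\,x^{\beta-2}\,dx\,du .\tag{17}$$
Their mean numbers in rectangles of the $(x,u)$ plane also converge. The same statements hold for the regular encounters. A triangle of size $X$ has mass $z^NX^\beta$.

We also need a bound that holds at all intensities. Let $D_0=\{u\le0.9,\ v\ge0\}$. At $\lambda=\lambda_n$, the probability that $D_0$ contains no regular encounter tends to $\exp(-0.9^\beta)<1/2$. At a general intensity, $\Pi$ contains $\lfloor\lambda/\lambda_n\rfloor$ independent Poisson processes of intensity $\lambda_n\omega$. Hence, for large $n$ and all $\lambda$,
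$$\mathbb P(D_0\text{ contains no regular encounter})\le2^{\,1-\lambda/\lambda_n}.\tag{18}$$
By invariance under time translation, Eq. (18) holds for every deterministic triangle of size at least $0.9$.

### 3.3. Free Flux

By Eq. (16) and stationarity, $F_L/\lambda$ is the probability that an additional particle, arriving at time zero, is still free when it leaves channel $L$.

Take $n=L$ and $D=\{u\le0,\ v\ge-1\}$. Outside an event of negligible probability, the clocks and the added trajectory are regular. The points of this trajectory in channel $L$ then have $u$ and $v$ within $2\epsilon$ of the apex of $D$. By (S2), the particle does not leave free if $D^{-5\epsilon}$ contains a regular encounter of $\Pi$. By (S3), it does leave free if $D^{4\epsilon}$ contains no encounter of the enlarged system.

Let $\lambda/\lambda_L\to z<\infty$. The probability that the added trajectory takes part in an encounter in $D^{4\epsilon}$ tends to zero (Section 5.2). By Eq. (17), the upper and lower bounds both tend to $e^{-z^N}$. This proves Eq. (4).

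For arbitrary $\lambda$, Eq. (18) bounds $F_L/\lambda$ by $2^{1-\lambda/\lambda_L}$ plus a negligible term independent of $\lambda$. This gives Eq. (5) for $\lambda\le L^2$. For larger $\lambda$ we use the balance of the first channel, $\lambda(1-b_1)=j_1\le N$, which implies
$$F_L\le F_1\le(N-1)(1-b_1)\le N^2/\lambda .\tag{19}$$
This completes the proof of Eq. (5).

### 3.4. Plug Flux

**Nucleation Rates.** Let $\nu_{\le n}$ and $\nu_{>n}$ be the total nucleation rates in the channels $k\le n$ and $k>n$, and let $\nu$ be their sum. Distinct plugs leaving channel $L$ descend from distinct nucleations, so $rb_L\le\nu_{\le L}$. Summing Eq. (15) and using Eq. (3) gives the first bound in Eq. (6).

We next show that, for large $n$ and uniformly in $\lambda$,
$$\nu_{>n}\le C/n .\tag{20}$$
Each nucleation uses up $N$ free particles, so $\nu_{>n}\le F_n/N$. Equation (5) then settles the case $\lambda\ge1$.

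For $\lambda\le1$, put $z=\lambda/\lambda_n\le Cn$ and consider the rectangle $\{1<x\le2,\ 0\le u\le1\}$. It contains on average at most $Cz^N$ encounters, and the irregular ones are negligible. By (S2), a regular encounter at $p$ can be a nucleation only if the clocks are irregular or the other trajectories have no regular encounter in $D^{-3\epsilon}(p)$. This triangle has size at least $0.9$.

Equations (16) and (18) now bound the mean number of nucleations in the rectangle by $Cz^N2^{-z}+o(1)\le C$. Each channel meets the rectangle during a time $\delta n$, so the nucleation rate in the channels $n<k\le2n$ is at most $C/n$. Summing over $n,2n,4n,\dots$ proves Eq. (20).

**Backward Intervals.** We use the standard duality for coalescing walks. For $K<L$, consider the times at which a plug leaving channel $K$ would be in channel $L$ at time zero. They form an interval, possibly empty, whose length we call $g_K$. It depends only on the clocks $K+1,\dots,L$.

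Let $\Psi_K(g)$ be the probability that some plug leaves channel $K$ during a given interval of length $g$. The output of channel $K$ is independent of the later clocks, so
$$\mathbb E\,\Psi_K(g_K)\le b_L\le\mathbb E\,\Psi_K(g_K)+\nu_{>K}/r .\tag{21}$$
The last term accounts for the plugs nucleated beyond channel $K$, whose paths spend a mean time of at most $1/r$ in channel $L$.

The interval for channel $k-1$ is obtained from that for channel $k$ by moving each endpoint back to the preceding ring of clock $k$. Let $E_i,E_i'$ be independent exponentials of rate $r$, and put $\Sigma_m=\sum_{i=1}^m(E'_{i-1}-E_i)$. Then $g_{L-1-m}$ has the law of
$$(\Sigma_m+E'_m)\,\mathbf 1\{\Sigma_1>0,\dots,\Sigma_m>0\}.$$

The steps of $\Sigma_m$ are symmetric and continuous, with variance $2/r^2$ and finite moments of all orders. Sparre Andersen's theorem [11, XII.7] states that such a walk stays positive for $m$ steps with probability $c_m$. Iglehart's theorem [14] states that, given this event, $\Sigma_m/\sqrt{\operatorname{Var}\Sigma_m}$ has the limiting tail $e^{-s^2/2}$. Thus, for $K=o(L)$,
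$$\mathbb P(g_K>0)=c_{L-1-K}\sim\frac1{\sqrt{\pi L}},\qquad \mathbb P\big(g_K>s\sqrt L\,\big|\,g_K>0\big)\to e^{-r^2s^2/4}.\tag{22}$$
Taking $K=\lfloor L^{3/4}\rfloor$ in Eqs. (20)–(22) proves the second bound in Eq. (6).

To obtain Eq. (7), let $\lambda\to\infty$ at fixed $L$. By Eq. (19), $F_L$, $\nu_{>1}$ and $1-b_1$ tend to zero, which settles $L=1$. The rings that find channel 1 open have rate $r(1-b_1)\to0$, so $\Psi_1(g)\to1-e^{-rg}$. For $L\ge2$, Eq. (21) then gives $b_L\to\mathbb E(1-e^{-rg_1})$. This is the probability that the walk stays positive for one more step, namely $c_{L-1}$.

It remains to prove Eq. (8). Its hypothesis implies $\ell=o(L)$, by regular variation. By passing to subsequences, we may assume that $a$ has a limit in $[0,\infty]$.

**The Plateau, $a\to0$.** Choose $K$ with $\ell\ll K\ll\sqrt L$, so that $\lambda/\lambda_K\to\infty$, and take $n=K$. By Eq. (18) and (S1), with probability tending to one the clocks are regular and $D_0^\epsilon$ contains a blocked point. The corresponding plug leaves channel $K$ with $-2\epsilon\le v\le0.9+2\epsilon$. Therefore $\Psi_K(\delta K)\to1$, and Eqs. (21) and (22) give
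$$b_L\ge\Psi_K(\delta K)\,\mathbb P(g_K\ge\delta K)\sim(\pi L)^{-1/2}.$$
Together with Eq. (6) and $\Phi(0)=1$, this proves Eq. (8) in this case.

**Limit of the Nucleation Process.** In the remaining cases $\ell\to\infty$. We take $n=\ell$, so that $\lambda/\lambda_n\to1$. Call a point $p$ of the Poisson process (17), with $z=1$, *exposed* if $D(p)$ contains no other point.

Outside an event of negligible probability, (S3) and (S2) classify the encounters in a bounded region. An encounter $p$ is a nucleation if $D^{2\epsilon}(p)$ contains no other encounter, and it is not one if $D^{-3\epsilon}(p)$ contains an encounter. Almost surely, no two points of the limit process share a value of $u$ or of $v$. The nucleations therefore converge in distribution to the exposed points.

Their mean numbers in rectangles converge as well. Indeed, they are bounded by the numbers of encounters, which are uniformly integrable because both their laws and their means converge. For a fixed integer $M$ this gives
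$$\delta\ell\,\nu_{\le M\ell}\to\beta(\beta-1)\int_0^Mx^{\beta-2}e^{-x^\beta}dx .$$
By Eq. (20), the later channels add at most $C/M$ to the left side. Letting $M\to\infty$, we obtain
$$\nu\sim\frac{f(0)}{\delta\ell}.\tag{23}$$

Since $v$ is constant to within $\epsilon$ along plug paths, we also have
$$\Psi_{M\ell}(y\delta\ell)\to\psi_M(y),\tag{24}$$
where $\psi_M(y)$ is the probability that there is an exposed point with $x\le M$ and $0\le v\le y$.

To evaluate this probability, let $p_0$ be the Poisson point with the smallest $u$ among those with $v\ge0$. It is exposed. No point with $0\le v<v(p_0)$ is exposed, because its triangle contains $p_0$. The density of $p_0$ in the variables $(x,v)$ is $\beta(\beta-1)x^{\beta-2}e^{-(x+v)^\beta}$, so $v(p_0)$ has the density $f$ of Eq. (9). Hence
$$\psi_M(y)\uparrow\psi(y)=\int_0^yf(v)\,dv\qquad(M\to\infty).\tag{25}$$

**The Crossover, $a\to a_0\in(0,\infty)$.** Take $K=M\ell$, and recall that $r\delta=1-r$. By Eq. (22), given $g_K>0$, the ratio $g_K/(\delta\ell)$ converges in law to a variable $Y$ with $\mathbb P(Y>y)=e^{-a_0^2y^2}$. The functions in Eq. (24) are bounded and monotone, and $Y$ has a density. Consequently
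$$\sqrt{\pi L}\;\mathbb E\,\Psi_K(g_K)\to\mathbb E\,\psi_M(Y).$$
The last term of Eq. (21) is $O(1/(M\sqrt L))$. Letting $M\to\infty$ gives
$$\sqrt{\pi L}\,b_L\to\mathbb E\,\psi(Y)=\int_0^\infty f(v)\,\mathbb P(Y>v)\,dv=\Phi(a_0).$$

**The Valley, $a\to\infty$.** Now $\Phi(a)\sim\sqrt\pi f(0)/(2a)$, so Eq. (8) amounts to $rb_L\sim f(0)/(\delta\ell)$. The upper bound follows from $rb_L\le\nu$ and Eq. (23).

For the lower bound, consider the first plug, if any, that leaves channel $M\ell$ during a given interval of length $y\delta\ell$. Its passage time through the remaining channels is an independent sum of exponentials, with standard deviation at most $\sqrt L/r=o(\ell)$. With probability at least $\psi_M(y)-o(1)$, a plug therefore leaves channel $L$ during a deterministic interval of length $(1+o(1))y\delta\ell$.

The mean number of plugs leaving in that interval is $rb_L$ times its length. Hence
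$$\liminf\ \delta\ell\, rb_L\ge\psi_M(y)/y .$$
By Eq. (25), the right side tends to $f(0)$ when $M\to\infty$ and then $y\to0$. This completes the proof of Eq. (8).

## 4. Conclusion

We have determined the asymptotic maximum throughput of a long series of circular Markov channels with a constant Poisson feed, for fixed $N\ge2$ and $\mu^*<\mu$. Two modes of transport compete. Coalescing plugs deliver a flux of order $L^{-1/2}$ at every capacity. A free particle gets through when no plug has formed in a triangle of area $\delta L^2/2$ ahead of it, which limits the free flux to order $L^{-2/N}$ for $N\ge4$, and to $o(L^{-1/2})$ for $N=2,3$. The two exponents cross at $N=4$, where the prefactors produce transitions at $\mu^*/\mu\approx0.469$ and $0.933$.

These results are asymptotic, and we have not estimated how long a chain must be for them to be accurate. The case $\mu^*=\mu$ also remains open. The triangle then degenerates, and the fluctuations of the paths can no longer be neglected.

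## 5. Appendices

### 5.1. Irregular Trajectories and Clocks

By the Chernoff bound, a sum of at most $n\ln n$ independent exponentials of fixed rate deviates from its mean by more than $cn^{3/5}$ with probability at most $2\exp(-c'n^{1/5}/\ln n)$. A union bound over the channels shows that a trajectory is irregular with negligible probability.

The same estimate applies to the polynomially many plug paths started in the channels $k\le n\ln n$ at integer times $|t|\le n^2$. Outside an event of negligible probability, $v$ varies by at most $\epsilon/4$ along all of them. A path started at an intermediate time is confined between two of these, so the clocks are regular. Plug paths started after time $n^2$ do not visit a bounded region. Nor, for regular clocks, do those started before $-n^2$, since they stay at or ahead of the path started in the same channel at time $-n^2$.

Finally, let a bounded region lie in the channels $k\le Mn$, and put $\Theta=T_{Mn}-T_0$. Given its increments, a trajectory can visit the region only if $T_0$ lies in an interval of length $\Theta+Cn$. The trajectories that share one of these channels with it at some time have $\omega$-measure at most
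$$\sum_{k\le Mn}(1+T_k-T_{k-1})=\Theta+Mn.$$
For $\lambda\le1$, Eq. (16) therefore bounds the mean numbers of irregular trajectories and of irregular encounters in the region by
$$\mathbb E\big[(\Theta+Cn)^N\,\mathbf 1\{\text{the trajectory is irregular}\}\big].$$
This is negligible by the Cauchy–Schwarz inequality.

### 5.2. Poisson Limit of the Encounters

We use Kallenberg's criterion [15, Proposition 3.22]. Point processes converge in distribution to a Poisson process with a locally integrable density if the mean counts and the void probabilities converge on all finite unions of bounded rectangles.

Let $B$ be such a union in the $(x,u)$ half-plane, contained in $x\le M$. Let $W$ be the number of regular encounters in $B$, and let $\bar W$ be its mean. By Section 5.1, it makes no difference in the limit whether the irregular encounters are counted.

By Eqs. (2), (3) and (15), the mean number of encounters with $x\le X$ and $u$ in an interval of length $U$ is
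$$\frac{\lambda^N\delta nU}{(N-1)!}\sum_{k\le Xn}q_{k-1}\to z^N\beta X^{\beta-1}U .$$
This agrees with Eq. (17). It remains to show that $\mathbb P(W=0)-e^{-\bar W}\to0$.

We use the generating function argument behind Janson's inequality [16]; see [17] for general Poisson limits of this type. Let $\mathcal H$ be the family of sets $\Gamma$ of $N$ regular trajectories whose encounter lies in $B$. For $\Gamma\in\mathcal H$, write
$$W(\Pi\cup\Gamma)=W(\Pi)+1+R_\Gamma,$$
where $R_\Gamma$ counts the encounters that use some, but not all, members of $\Gamma$. Let $\phi(\zeta)=\mathbb E\,\zeta^W$ for $0\le\zeta\le1$. Equation (16) gives
$$\phi'(\zeta)=\frac{\lambda^N}{N!}\int_{\mathcal H}\mathbb E\,\zeta^{W+R_\Gamma}\,\omega^N(d\Gamma),$$
and hence
$$0\le\bar W\phi-\phi'\le\eta,\qquad \eta=\frac{\lambda^N}{N!}\int_{\mathcal H}\mathbb P(R_\Gamma>0)\,\omega^N(d\Gamma).$$
Integrating the derivative of $\phi(\zeta)e^{-\bar W\zeta}$ from 0 to 1 yields
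$$0\le\mathbb P(W=0)-e^{-\bar W}\le\eta .$$
We now show that $\eta\to0$.

**N = 2 and N = 3.** If $R_\Gamma>0$, a regular trajectory of $\Pi$ meets a member of $\Gamma$, so their arrival times differ by at most $2\delta n\epsilon$. Thus $\eta\le C\bar W\lambda n^{3/5}$. This tends to zero, since $\lambda=O(n^{-3/4})$ for $N=2$ and $\lambda=O(n^{-2/3}\ln^{1/3}n)$ for $N=3$.

**N ≥ 4.** Suppose that $i$ members of $\Gamma$ have a meeting of duration $d$, where $1\le i<N$. For $i=1$, a meeting is simply a stay in one channel. The $(N-i)$-tuples that are all in the same channel as these members at some time during the meeting have $\omega^{N-i}$-measure at most $1+(N-i)d$. Indeed, they are either all present at its start, or all present just after one of them enters. Therefore
$$\mathbb E R_\Gamma\le C\sum_{\emptyset\ne I\subsetneq\Gamma}\lambda^{N-|I|}Z_I ,$$
where $Z_I$ is the sum of $1+d$ over the meetings of $I$ in the channels $k\le Mn$.

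In the integral defining $\eta$, we bound the indicator of $\mathcal H$ by the number of meetings of $\Gamma$ that begin in $B$. These have total $\omega^N$-measure $O(n^2)$. Given the start of such a meeting, the trajectories are independent walks in both time directions. By the strong Markov property, a subset of size $i$ has on average at most $\sum_{m\le Mn}h^{(i)}_m$ meetings in each direction within these channels, each of mean duration at most one.

This sum is $O(n)$ for $i=1$, $O(\sqrt n)$ for $i=2$, and $O(\ln n)$ for $i\ge3$. Since $\lambda=O(n^{-2/N})$, we obtain
$$\eta\le C\lambda^Nn^2\left(\lambda^{N-1}n+\lambda^{N-2}\sqrt n+\lambda\ln n\right)=O\!\left(n^{2/N-1}+n^{4/N-3/2}+n^{-2/N}\ln n\right)\to0 .$$
This proves the convergence to the process (17).

The same estimates cover the added trajectory of Section 3.3. Up to a negligible term, the probability that it takes part in an encounter in a bounded region is $O(\lambda n^{3/5})$ for $N\le3$. For $N\ge4$ it is $O(\lambda^{N-1}n)$, by the case $i=1$ above. Both bounds tend to zero.
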